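# Under ETH, Scheduling Monotonic Malleable Tasks on Any Fixed Number $m\ge4$ of Processors Is Neither Strongly NP-Hard nor Pseudo-Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling independent malleable tasks is strongly NP-hard on four processors when the execution times are arbitrary. We ask whether this remains true for monotonic tasks. For every fixed number $m$ of processors and integer execution times, we prove that if a deadline $d$ can be met, it can be met with only $2^{O(\sqrt{\log d})}$ tasks running on more than one processor. This yields an exact algorithm in time $O(n)+2^{d^{o(1)}}$ and an approximation scheme in time $O(n)+2^{(1/\varepsilon)^{o(1)}}$. Hence the problem is not strongly NP-hard unless the Exponential Time Hypothesis (ETH) fails. On the other hand, for $m\ge4$ it has no pseudo-polynomial algorithm and no FPTAS unless FPT = W[1]. These results hold with or without contiguous allocation.

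**Key words.** Scheduling, malleable tasks, monotony, strong NP-hardness, approximation scheme

## 1. Introduction

A malleable task (now often called *moldable*) may run on any number of processors, chosen before it starts. It is *monotonic* if additional processors never increase its execution time and never decrease its work. Mounié, Rapine and Trystram [15] used this assumption to obtain a $(\frac32+\varepsilon)$-approximation of the makespan. As background, they recall that the problem is strongly NP-hard on five processors [2].

That hardness result allows arbitrary execution times. A monotonic task never saves work by running in parallel, so parallelism can only help to make the tasks fit together. This raises two questions. *How many tasks does an optimal schedule need to run in parallel? Does strong NP-hardness on a fixed number of processors survive the monotonic assumption?*

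An instance consists of $n$ independent tasks $T_i$ and of their execution times $t_{i,p}$ on $p=1,\dots,m$ identical processors. A schedule gives each task a starting time and a set of processors, which it occupies simultaneously and without interruption. A processor executes at most one task at a time. A task is *parallel* in a schedule if it receives at least two processors.

Throughout, $m$ is fixed and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on it. For monotonic tasks we prove the following, where statements about a deadline $d$ assume integer times.

- If $d$ can be met, it can be met with $2^{O(\sqrt{\log d})}$ parallel tasks, whatever the value of $n$ (Theorem 3.1).
- One can decide whether $d$ can be met in time $O(n)+2^{2^{O(\sqrt{\log d})}}$, and find a $(1+\varepsilon)$-approximation in time $O(n)+2^{2^{O(\sqrt{\log(1/\varepsilon)})}}$ (Theorems 4.1 and 4.3).
- For $m\ge4$, there is no pseudo-polynomial algorithm and no FPTAS unless FPT = W[1]. With $h=\lfloor m/2\rfloor-1$, some instances need $\Omega((\log d/\log\log d)^h)$ parallel tasks, and ETH excludes time $2^{O(\log^c d)}$ for every $c<h$ (Theorem 5.1).

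Under ETH, the problem with numbers written in unary is therefore neither in P nor NP-hard, for every fixed $m\ge4$. For $m\le3$ it is known to be in P [2].

We first review related work and fix notation. We then prove the structure theorem, derive the algorithms, and establish the lower bounds.

## 2. Preliminaries on Malleable Tasks

### 2.1. Related works

For arbitrary execution times, Du and Leung [2] gave pseudo-polynomial algorithms for $m\le3$ and proved strong NP-hardness for $m\ge5$. Henning, Jansen, Rau and Schmarje [7] proved strong NP-hardness for $m=4$, using tasks with a prescribed number of processors. Jansen and Land [10] observed that only weak NP-hardness was known for monotonic tasks, and proved strong NP-hardness when $m$ is part of the input. To our knowledge, nothing beyond weak NP-hardness was known for monotonic tasks and fixed $m$.

Jansen and Porkolab [13] gave an approximation scheme for fixed $m$ that is linear in $n$ and does not assume monotony. Under ETH, strong NP-hardness prevents any scheme of this generality from running in time $2^{(1/\varepsilon)^{o(1)}}$ times a polynomial when $m\ge4$. Our scheme goes below this barrier. For variable $m$, approximation schemes for non-contiguous schedules appear in [14, 10]. The ratio of [15] has been lowered to about $1.4593$ [12] and then $1.4353$ [3], with the same running time.

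We borrow several ideas. Obtaining disjoint sets with equal sums from the sunflower lemma goes back at least to Erdős and Sárközy [5]. Setting the small tasks aside and reinserting them sequentially follows [15]. The pattern of tasks in Section 5 comes from [7]. Its durations, the proof that it is forced for monotonic tasks, and its nesting are new.

### 2.2. Notations and basic properties

An instance is *monotonic* if $t_{i,p}$ is nonincreasing in $p$ and the work $p\,t_{i,p}$ is nondecreasing. Our positive results use only the following consequence:

$$t_{i,1}\le p\,t_{i,p}\qquad\text{for all } i,p. \tag{A}$$

A schedule is *contiguous* if each task receives an interval of processors. Our theorems hold both when contiguity is required and when it is not.

With integer times, shifting tasks to the left makes all starting times integral. We assume $m\ge2$ and $d\ge2$, and put $L=\operatorname{lcm}(1,\dots,m)$. Logarithms are in base 2, and running times count arithmetic operations.

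ETH states that 3-SAT on $n$ variables needs time $2^{\Omega(n)}$ [8]. It implies FPT ≠ W[1] [1]. We use three published results.

**Fact 1** [4]. *Any family of more than $\ell!\,(\mu-1)^\ell$ distinct sets of size $\ell$ contains $\mu$ sets whose pairwise intersections are all equal.*

**Fact 2** [9]. *Bin Packing with numbers written in unary is W[1]-hard when parameterized by the number of bins.*

**Fact 3** [11, 6]. *Under ETH, Bin Packing with $k$ bins, integer sizes, and capacity bounded by a suitable fixed polynomial in $k$ cannot be solved in time $2^{o(k)}$.*

Fact 3 is the lower bound of [11] for 4-Partition. The polynomial bound on the numbers comes from the reduction from 3-Dimensional Matching in [6].

## 3. Structure of an optimal schedule

### 3.1. Principle

**Theorem 3.1.** *For fixed $m$ there is a nondecreasing function $N(d)=2^{O(\sqrt{\log d})}$ with the following property. Suppose an instance with integer times satisfies (A) and has a schedule of makespan at most $d$. Then it has such a schedule with at most $N(d)$ parallel tasks, each on the same processors as before.*

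The idea is to delete portions of the schedule. The borders on the two sides of a deleted portion do not match, but we choose them so that the difference can be filled with deleted tasks, run sequentially. We do this in many places, and then select some of these places so that the leftover tasks can be shared exactly among the processors.

### 3.2. Schedules as words

Let $M$ be a set of $\mu\le m$ processors. A *piece* is a pair $(P,t)$, where $\emptyset\ne P\subseteq M$ and $t$ is a positive integer. Its work is $|P|t$. It is *parallel* if $|P|\ge2$ and *sequential* otherwise.

A *profile* is a vector $x\in\mathbb Z^M$, giving the date at which each processor becomes free. The piece $(P,t)$ can be executed at $x$ if $x$ is constant on $P$, and the new profile is $x+t\mathbf 1_P$. A *word from $x$ to $x'$* is a sequence of pieces that can be executed in turn from $x$ and ends at $x'$. We write $x\equiv y$ when $x-y$ is a multiple of the all-ones vector $\mathbf 1$.

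**Remark 1.** A word can be executed from any profile congruent to its initial one. A sequential piece can be executed at every profile. The total work of a word from $x$ to $x'$ is the sum of the coordinates of $x'-x$.

**Definition 3.2.** To *serialize* $(P,t)$ is to replace it by $(\{a\},|P|t)$ for any $a\in M$. This includes moving a sequential piece to another processor. A word from $x$ to $x'$ is *irreducible* if serializing and reordering its pieces cannot produce a word from $x$ to $x'$ with fewer parallel pieces.

Take a schedule with integer dates and makespan at most $d$. Turn its tasks and idle intervals into pieces and sort them by starting time. This gives a word from $0$ to $d\mathbf 1$. By (A), a task still fits in its piece after serialization. It therefore suffices to bound the number of parallel pieces in an irreducible word whose profiles lie in $[0,d]^M$.

**Remark 2.** Consecutive pieces of an irreducible word form an irreducible word. If $M$ splits into two parts and every piece lies inside one of them, the pieces in each part form an irreducible word on that part.

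Until the end of Section 3.5, fix a word on $\mu\ge2$ processors with profiles in $[0,d]^M$. Call a word *connected* if its sets $P$ form a connected hypergraph on all of $M$. Cut off the shortest connected prefix repeatedly, until the remainder is not connected. The parts cut off are the *blocks*. Each block contains a parallel piece.

Let $x_j$ be the profile at which block $j$ starts. Fix $a_0\in M$ and put $\bar x_j=x_j-x_j(a_0)\mathbf 1\in[-d,d]^M$. Let $\Gamma=\{-mL,\dots,mL\}^M$.

**Lemma 3.3.** *The pieces of block $j$ can be labelled by elements of $\Gamma$ so that*
$$L\bar x_j=\sum_{\gamma\in\Gamma}\omega_j(\gamma)\,\gamma ,$$
*where $\omega_j(\gamma)$ is the total work of the pieces of the block labelled $\gamma$.*

*Proof.* If processors $a$ and $b$ share a piece of the block, they become free at the same date just before it. Hence $x_j(a)-x_j(b)$ is a combination of durations of pieces of the block, with coefficients in $\{-1,0,1\}$. Summing along a path from $a$ to $a_0$ gives
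$$\bar x_j(a)=\sum_\pi \epsilon_{\pi,a}\,t_\pi ,$$
where $\pi=(P_\pi,t_\pi)$ ranges over the block and the $\epsilon_{\pi,a}$ are integers of absolute value at most $m$. Label $\pi$ by the integer vector $(L\epsilon_{\pi,a}/|P_\pi|)_{a\in M}$. ∎

### 3.3. Correcting a profile with sequential pieces

Put
$$D=(2mL+1)^m\ge|\Gamma|,\qquad \ell=\lceil D\log(md+1)\rceil,\qquad s=2m\ell^2,\qquad g=2m^2LD .$$

**Lemma 3.4.** *Consider $s$ nonnegative integer vectors of dimension at most $D$, whose sum has all coordinates at most $md$. There are $\mu$ disjoint nonempty sets of indices over which the vectors have the same sum.*

*Proof.* There are at least $(s/\ell)^\ell=(2m\ell)^\ell$ sets of $\ell$ indices, and at most $(md+1)^D\le2^\ell$ possible sums. So at least $(m\ell)^\ell>\ell!\,(\mu-1)^\ell$ of these sets have the same sum. Apply Fact 1 and remove the common intersection. ∎

A *tie* is a family of $\mu$ disjoint nonempty sets of blocks, with at most $s$ blocks in total, over which the vectors $\omega_j$ have the same sum. It *passes through* each of its blocks. The total work is at most $md$, so by Lemma 3.4 any $s$ blocks contain a tie.

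**Lemma 3.5.** *Take $g$ ties through $j$, no two of which share another block. For either sign, by serializing some pieces of their blocks other than $j$, one can add to a profile a vector congruent to $\pm L\bar x_j$.*

*Proof.* Fix one tie, a label $\gamma$ and a processor $a$. Index the sets of the tie as $(S_b)_{b\in M}$, with $j\in S_a$. On each processor $b$, serialize the pieces labelled $\gamma$ of the blocks in $S_b\setminus\{j\}$. All processors receive the same load, except that $a$ receives $\omega_j(\gamma)$ less. One tie thus adds a vector congruent to $-\omega_j(\gamma)\mathbf 1_{\{a\}}$.

By Lemma 3.3,
$$\pm L\bar x_j\equiv\sum_{\gamma}\omega_j(\gamma)\,(\pm\gamma-mL\mathbf 1).$$
The entries of $\pm\gamma-mL\mathbf 1$ are integers in $[-2mL,0]$. The right-hand side is therefore a sum of at most $g$ vectors of the form $-\omega_j(\gamma)\mathbf 1_{\{a\}}$. ∎

### 3.4. Partitioning the profiles into few classes

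Lemma 3.5 supplies only multiples of $L$ times a profile. We now show that there are few profiles up to such corrections. Put
$$r=\lceil\sqrt{\log d}\,\rceil,\qquad \nu=(4L\,2^r)^m,\qquad \lambda=4L^r .$$

**Lemma 3.6.** *Any set $J$ of blocks can be partitioned into at most $\nu$ classes such that, for $i,j$ in the same class, $\bar x_j-\bar x_i$ is a sum of at most $\lambda$ vectors $\pm L\bar x_k$ with $k\in J$, repetitions being allowed.*

*Proof.* Call $i,j\in J$ *close* if $\bar x_j-\bar x_i$ is a sum of at most $2L^r$ such vectors. We claim that any $\nu$ blocks of $J$ include two distinct close ones.

Consider the $\nu^r$ sequences $(i_0,\dots,i_{r-1})$ of these blocks, and the associated vectors $\sum_e L^e\bar x_{i_e}$. These vectors have coordinates in $[-L^rd,L^rd]$. Since $d\le2^{r^2}$, they take at most
$$(3L^rd)^m\le(3L\,2^r)^{rm}<\nu^r$$
values. So two different sequences $(i_e)$ and $(j_e)$ give the same vector. If $e$ is the first position where they differ, then
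$$\bar x_{j_e}-\bar x_{i_e}=\sum_{e'>e}L^{e'-e-1}\,\bigl(L\bar x_{i_{e'}}-L\bar x_{j_{e'}}\bigr).$$
Thus $i_e$ and $j_e$ are close, which proves the claim.

Take a maximal subset of $J$ with no two distinct close elements. It has fewer than $\nu$ elements, and every block of $J$ is close to one of them. Group the blocks accordingly. ∎

### 3.5. Shortening a sequence of blocks

Put $z=\nu+\nu\lambda gs$ and $K=(2z+1)s$.

**Definition 3.7.** A nonempty set $J$ of blocks is *robust* if, for every $j\in J$ and every set $Z$ of at most $z$ blocks, some tie inside $J$ passes through $j$ and has all its other blocks outside $Z$.

**Lemma 3.8.** *Any $K$ blocks contain a robust set.*

*Proof.* While the current set is nonempty and not robust, remove a block $j$ that violates the definition and record a witness $Z_j$. Suppose that all $K$ blocks are removed.

Join each $j$ to the other members of $Z_j$ among the $K$ blocks. Every subgraph of this graph has average degree at most $2z$. The graph is therefore $(2z+1)$-colourable and has an independent set of $s$ blocks.

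This set contains a tie. Let $j$ be the first of its blocks to have been removed. The whole tie was present at that moment, and its other blocks avoid $Z_j$. This contradicts the choice of $Z_j$. ∎

**Lemma 3.9.** *Suppose that $K$ consecutive blocks lead from $x$ to $x'$. By discarding, serializing and reordering pieces, one obtains a word with fewer parallel pieces that leads from $x$ to $x'-\sigma\mathbf 1$, for some integer $\sigma\ge0$. The discarded pieces have total work $\mu\sigma$.*

*Proof.* Choose a robust set $J$ among these blocks and partition it by Lemma 3.6. Scan the blocks in order, keeping those met outside $J$. On reaching a block $i\in J$, let $j\ge i$ be the last block of its class, and proceed as follows:

1. Delete blocks $i,\dots,j-1$.
2. Insert a *correction*, made of sequential pieces, that adds a vector congruent to $\bar x_j-\bar x_i$.
3. Keep block $j$ and resume the scan after it.

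By Remark 1, each kept block can then be executed, since it starts at a profile congruent to its original one.

It remains to supply the corrections. Each class is handled at most once. Hence there are at most $\nu$ corrections, and the set $Z_0$ of kept blocks of $J$ has at most $\nu$ elements. By Lemmas 3.5 and 3.6, the corrections require at most $\nu\lambda g$ ties, each through a prescribed block of $J$.

Choose these ties inside $J$ one at a time. Each time, apply robustness with $Z$ consisting of $Z_0$ and all blocks of the earlier ties. We always have $|Z|\le z$. The corrections thus use only pieces of deleted blocks, and no piece is used twice. Discard the other pieces of the deleted blocks.

At least one block is deleted, because a tie given by robustness with $Z=Z_0$ has a block in $J\setminus Z_0$. So the number of parallel pieces decreases. The final profile is $x'-\sigma\mathbf 1$ for some integer $\sigma$. By Remark 1 the discarded work is $\mu\sigma$, and hence $\sigma\ge0$. ∎

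### 3.6. Putting back the discarded pieces

**Lemma 3.10.** *An irreducible word on $\mu\ge2$ processors, with profiles in $[0,d]^M$, has fewer than $sK$ blocks.*

*Proof.* Otherwise, take $s$ disjoint sequences of $K$ consecutive blocks. Lemma 3.9 associates with them integers $\sigma_1,\dots,\sigma_s\ge0$ of total at most $d$. By Lemma 3.4, there are disjoint nonempty families $(F_a)_{a\in M}$ of these sequences over which the $\sigma_i$ have the same sum $\sigma$.

Shorten the sequences in these families, and no others. The final profile decreases by $\mu\sigma\mathbf 1$. The pieces discarded from $F_a$ have total work $\mu\sigma$, so we serialize them on processor $a$ at the end of the word. Every piece is now used, the final profile is restored, and there are fewer parallel pieces. This contradicts irreducibility. ∎

*Proof of Theorem 3.1.* Let $N_\mu$ be the largest number of parallel pieces in an irreducible word on at most $\mu$ processors with profiles in $[0,d]$. We have $N_1=0$.

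A block without its last piece is not connected, and neither is the remainder after the last block. By Remark 2, each has at most $2N_{\mu-1}$ parallel pieces. Lemma 3.10 gives
$$N_\mu\le sK\,(2N_{\mu-1}+1).$$
Now $s=O(\log^2d)$, $g=O(1)$, and $\nu,\lambda=2^{O(\sqrt{\log d})}$. Hence $N_m=2^{O(\sqrt{\log d})}$, and we take $N(d)=N_m$. ∎

## 4. Description of the scheduling algorithms

### 4.1. An exact algorithm

**Theorem 4.1.** *For fixed $m$ and integer times satisfying (A), one can decide in time $O(n)+2^{2^{O(\sqrt{\log d})}}$ whether a schedule of makespan at most $d$ exists. If so, one finds such a schedule with at most $N(d)$ parallel tasks.*

*Proof.* If $n>md$, the answer is no. Otherwise let $N=N(d)$. A *reservation* consists of at least two processors and an interval of $[0,d]$ with integer ends. In the contiguous problem, its processors must be consecutive.

Enumerate the $d^{O(N)}$ sets of at most $N$ non-overlapping reservations. Each set leaves at most $m(N+1)$ *gaps*, that is, maximal unreserved intervals on a processor.

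For each set, scan the tasks by dynamic programming. A state records which reservations are used and the load of each gap. A task either takes an unused reservation in which it fits, or is added sequentially to a gap with enough room. There are at most $2^N(d+1)^{m(N+1)}$ states.

By Theorem 3.1, some choice succeeds whenever the deadline can be met. The total time is $O(n)+d^{O(N)}$. ∎

**Corollary 4.2.** *Under ETH, scheduling monotonic malleable tasks is not strongly NP-hard for any fixed $m$.*

*Proof.* Otherwise 3-SAT on $n$ variables would reduce in polynomial time to instances with $d=n^{O(1)}$. Theorem 4.1 would solve it in time $2^{n^{o(1)}}$. ∎

### 4.2. An approximation scheme

**Theorem 4.3.** *For fixed $m$, times satisfying (A), and $0<\varepsilon\le\frac12$, a schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time $O(n)+2^{2^{O(\sqrt{\log(1/\varepsilon)})}}$.*

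*Proof.* Let $T=\sum_i t_{i,1}$. By (A), $T/m\le\mathrm{OPT}\le T$. Let $\eta$ be the inverse of an integer, chosen below, and put $\delta=\eta^2T$. A task is *large* if $t_{i,1}>\eta T$, and *small* otherwise. There are $k\le1/\eta-1$ large tasks.

*Rounding.* Give each large task the times $\lceil t_{i,p}/\delta\rceil$, which still satisfy (A). If the small tasks have total sequential time $W$, replace them by $\lceil W/\delta\rceil$ *unit tasks*, which take time 1 on any number of processors.

To bound the new optimum, take an optimal schedule and number its large tasks $0,\dots,k-1$ by starting time $st_i$. Start task $i$ at $\lceil st_i/\delta\rceil+i$ on the same processors. Since $\lceil a\rceil+\lceil b\rceil\le\lceil a+b\rceil+1$, this is feasible and ends by $d'=\lceil\mathrm{OPT}/\delta\rceil+k$.

Rounding adds at most $mk$ to the scaled work of the large tasks. By (A), at least $W/\delta$ unit slots remain idle before $d'$, and they hold the unit tasks. Hence the rounded optimum is at most
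$$d'\le\mathrm{OPT}/\delta+1/\eta\le2/\eta^2 .$$
Trying all deadlines up to $2/\eta^2$ in Theorem 4.1 gives an optimal rounded schedule with at most $N=N(2/\eta^2)$ parallel tasks. We may assume that the unit tasks are sequential.

*Inserting the small tasks.* Multiply all dates by $\delta$ and consider the gaps left by the parallel tasks. In a gap containing $u$ unit tasks, replace them by small tasks, until these reach total time $u\delta$ or none is left. All small tasks are placed, and the load of each gap grows by less than $\eta T$.

Delay the $i$-th parallel task, in order of starting time, by $i\eta T$, and extend the horizon by $(N+1)\eta T$. Every gap grows by at least $\eta T$. The makespan is at most
$$\mathrm{OPT}+(N+2)\eta T\le\bigl(1+m(N+2)\eta\bigr)\mathrm{OPT}.$$
Since $N=O(\eta^{-1/2})$, a suitable $\eta=\Theta(\varepsilon^2)$ gives the result. ∎

## 5. Lower bounds

### 5.1. Principle

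A task with *cap* $p$ and *time* $t$ takes time $pt/\min(p,q)$ on $q$ processors. Such a task is monotonic. Its work is $pt$ for $q\le p$ and is larger for $q>p$.

**Theorem 5.1.** *Fix $m\ge4$ and let $h=\lfloor m/2\rfloor-1$. The following hold even for capped tasks with integer execution times.*

*(a) Unless FPT = W[1], there is no pseudo-polynomial algorithm and no FPTAS.*

*(b) Under ETH, for no $c<h$ is there an exact algorithm in time $2^{O(\log^c d)}$, or an approximation scheme in time $2^{O(\log^c(1/\varepsilon))}$, times a polynomial in the input length.*

*(c) For infinitely many $d$, there is an instance of optimal makespan $d$ in which every optimal schedule has $\Omega((\log d/\log\log d)^h)$ parallel tasks.*

We build a set of tasks, called a frame, that fits on $f+2$ processors in essentially one way. It leaves $\kappa$ separate windows of $f$ processors. Placing frames inside the windows of other frames multiplies the number of windows, while the numbers of digits in the durations only add up.

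An *instance of type $(k,f,H)$* is a set of capped tasks, with integer caps and times, for which the sum of the products $pt$ is exactly $kfH$. It is *feasible* if it can be scheduled within $[0,H]$ on $k$ separate clusters of $f$ processors, each task staying in one cluster.

**Lemma 5.2.** *Let $2\le f\le m-2$, and let $I$ have type $(k\kappa,f,H)$. Put $Q=2Lmk\kappa$. By adding $O(k\kappa)$ tasks, one obtains an instance $I'$ of type $(k,f+2,H')$, with $H'\le HQ^{6\kappa+6}$, such that:*

*(i) if $I$ has a feasible contiguous schedule, so has $I'$;*

*(ii) in every feasible schedule of $I'$, each added task uses exactly its cap, and $I$ is feasible with the numbers of processors that its tasks receive there.*

### 5.2. The frame

Define *digits* $a_j,x_j,y_j,z_j,b_j$ for $1\le j\le\kappa+1$, and $c_j$ for $1\le j\le\kappa$. Give them the distinct values $HQ^e$, for $1\le e\le6\kappa+5$, in any order. Let $H'$ be the sum of all digits plus $\kappa H$. A *frame* consists of the following tasks.

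| Task | Cap | Time |
|---|---|---|
| $A_j$ | $f+1$ | $a_j$ |
| $B_j$ | $f+1$ | $b_j$ |
| $C_j$ ($j\le\kappa$) | $f$ | $c_j$ |
| $E_j$ | $2$ | $x_j+y_j$ |
| $F_j$ | $f$ | $y_j+z_j$ |
| $X_j$ | $f-1$ | $x_j$ |
| $Z_j$ | $1$ | $z_j$ |
| $\alpha_j$ | $1$ | $z_j+b_j+(c_j+H)$ |
| $\beta_j$ | $1$ | $(c_{j-1}+H)+a_j+x_j$ |

The term in parentheses is omitted for $\alpha_{\kappa+1}$ and $\beta_1$. The instance $I'$ consists of $I$ and $k$ copies of the frame.

The *intended schedule* of a frame repeats the following pattern for $j=1,\dots,\kappa+1$, without the last column when $j=\kappa+1$. The column headings are the lengths of successive time intervals.

| Processors | $a_j$ | $x_j$ | $y_j$ | $z_j$ | $b_j$ | $c_j+H$ |
|---|---|---|---|---|---|---|
| $1$ | $A_j$ | $E_j$ | $E_j$ | $\alpha_j$ | $\alpha_j$ | $\alpha_j$ |
| $2$ | $A_j$ | $E_j$ | $E_j$ | $Z_j$ | $B_j$ | $C_j$, window |
| $3,\dots,f+1$ | $A_j$ | $X_j$ | $F_j$ | $F_j$ | $B_j$ | $C_j$, window |
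| $f+2$ | $\beta_j$ | $\beta_j$ | $F_j$ | $F_j$ | $B_j$ | $\beta_{j+1}$ |

This schedule is contiguous and has length $H'$. It leaves free exactly $\kappa$ windows, each of $f$ consecutive processors and length $H$. So $I'$ has the stated type, and (i) follows.

### 5.3. The frame is forced

We now prove (ii). Consider a feasible schedule of $I'$. By the total work, there is no idle time and no task exceeds its cap.

*Step 1: separating the digits.* Every starting time, and also $H'$, is a sum of durations of tasks on one processor. It thus has the form $\sum_u\theta_u u+\rho$, where $u$ ranges over the digits and $\rho$ collects the tasks of $I$ and the terms $H$. Here $L\theta_u$ is an integer, $0\le\theta_u\le km$, and $0\le\rho\le k\kappa mH$.

The coefficients $\theta_u$ are determined by the value of this expression. Indeed, a difference at the digit $HQ^e$ is at least $HQ^e/L=2k\kappa mHQ^{e-1}$. The lower digits and $\rho$ can compensate at most $k\kappa mH(Q^{e-1}+\dots+1)$, which is smaller.

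All coefficients of $H'$ equal 1. A frame task with cap $p$ that runs on $q$ processors contributes $p/q$ to each of its digits. Therefore every frame task uses exactly its cap, and on each processor every digit occurs in exactly one frame task.

Uniqueness also shows that the set $S(\tau)$ of digits executed before a frame task $\tau$ is the same on all processors of $\tau$. Write $\tau'\prec\tau$ if $\tau'$ ends no later than $\tau$ starts. We repeatedly use the following rule.

> **(R)** If distinct frame tasks $\tau'$ and $\tau$ share a processor, then either $\tau'\prec\tau$ and all digits of $\tau'$ are in $S(\tau)$, or $\tau\prec\tau'$ and none is.

*Step 2: each cluster holds one frame.* Two copies of $A_j$ in one cluster would share a processor. Hence each cluster has exactly one copy. The processor missed by $A_j$, called $v_j$, must obtain $a_j$ from a copy of $\beta_j$. Likewise, each cluster has one $B_j$, and the processor $u_j$ missed by it runs $\alpha_j$.

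Processor $u_j$ needs $y_j$ and already has $z_j$, so it runs $E_j$. Similarly, $v_j$ runs $F_j$. Each cluster thus has at least one, and hence exactly one, copy of $E_j$ and of $F_j$. Counting the processors that need $x_j$, $z_j$ and $c_j$ gives one copy each of $X_j$, $Z_j$ and $C_j$.

Now fix a cluster. The tasks $E_j$ and $F_j$ partition its processors. Choose a processor $u'_j\ne u_j$ of $E_j$ and a processor $v'_j\ne v_j$ of $F_j$. Both run $A_j$ and $B_j$. Also $u_j\ne v_j$. For $j\le\kappa$ we have $u_j\ne v_{j+1}$, and $C_j$ uses all processors except these two.

*Step 3: the order within one pattern.* We claim that
$$A_j\prec B_j\quad\Longrightarrow\quad A_j\prec E_j\prec\alpha_j\ \text{ and }\ \beta_j\prec F_j\prec B_j. \tag{5.1}$$
Since $a_j\in S(B_j)$, rule (R) applied to $\beta_j$, $E_j$, $F_j$ in turn gives $E_j\prec B_j$ and $F_j\prec B_j$. Since $b_j\notin S(A_j)$, applying it to $\alpha_j$, $F_j$, $E_j$ gives $A_j\prec F_j$ and $A_j\prec E_j$. Finally, $b_j\notin S(E_j)$ gives $E_j\prec\alpha_j$, and $a_j\in S(F_j)$ gives $\beta_j\prec F_j$.

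*Step 4: $B_j$ lies between $A_j$ and $A_{j+1}$.* Any two of these tasks share a processor. Suppose the claim fails. Reversing time if necessary, assume that both $A_j$ and $A_{j+1}$ precede $B_j$.

First suppose $v_j\ne v_{j+1}$. Then $A_{j+1}$ runs on $u_j$ and $v_j$, while $A_j$ runs on $u_j$ and $v_{j+1}$.

- If $A_j\prec A_{j+1}$, then $S(A_{j+1})$ contains $a_j$. By (R) applied to $\beta_j,E_j,F_j,\alpha_j$, it contains $x_j,y_j,z_j,b_j$ in turn.
- If $A_{j+1}\prec A_j$, then $S(A_j)$ contains $a_{j+1}$. By (R) applied to $\beta_{j+1},\alpha_j$, it contains $c_j$ and $b_j$.

In both cases $B_j$ precedes one of the two tasks, a contradiction.

So $v_j=v_{j+1}$, and $C_j$ runs on $u'_j$ and $v'_j$. By (5.1), $c_j\notin S(E_j)$. Hence $E_j\prec C_j$, and $y_j\in S(C_j)$.

On the other hand, $b_j\notin S(A_{j+1})$. Rule (R) for $\alpha_j$ gives $z_j\notin S(A_{j+1})$, so $A_{j+1}\prec F_j$ on processor $v'_j$. Thus $a_{j+1}\in S(F_j)$, and (R) for $\beta_{j+1}$ gives $c_j\in S(F_j)$. Hence $C_j\prec F_j$, and $y_j\notin S(C_j)$. This contradiction proves the claim.

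Steps 3 and 4 used the caps of $E_j$ and $F_j$ only through the existence of $u'_j$ and $v'_j$. They are therefore unaffected by reversing the indices and exchanging $A\leftrightarrow B$, $E\leftrightarrow F$, $\alpha\leftrightarrow\beta$, $a\leftrightarrow b$, $x\leftrightarrow z$. It follows that $A_{j+1}$ lies between $B_j$ and $B_{j+1}$.

*Step 5: recovering the windows.* By Step 4, the tasks $A_1,B_1,\dots,A_{\kappa+1},B_{\kappa+1}$ run in this order or in the reverse order. Reversing time in the cluster if necessary, assume the former.

Rule (R) gives $\alpha_j\prec A_{j+1}$ and $B_j\prec\beta_{j+1}$. Together with (5.1), this yields two chains
$$A_1\prec E_1\prec\alpha_1\prec A_2\prec\dots\prec\alpha_{\kappa+1},\qquad \beta_1\prec F_1\prec B_1\prec\beta_2\prec\dots\prec B_{\kappa+1}.$$
Each has total duration $H'$, so all these tasks run at their intended dates.

They leave free $f-1$ processors during each interval $x_j$, one during each interval $z_j$, and $f$ during each interval $c_j+H$. These holes are separated by intervals in which all processors are busy.

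Consider the tasks $X_j,Z_j,C_j$ by decreasing duration. Each is too long for the hole of a smaller digit. The holes of larger digits are already occupied, apart from a total length of at most $H$. So each task occupies its own hole, on all the free processors.

What remains is, for each $j\le\kappa$, two rectangles on the processors of $C_j$, one before it and one after it, of total length $H$. Concatenating them gives a cluster of $f$ processors with deadline $H$. The tasks of $I$ lie in these $k\kappa$ clusters, which proves Lemma 5.2. ∎

### 5.4. Proof of Theorem 5.1

Let $1\le h'\le h$. Take a Bin Packing instance with $k$ bins of capacity $H$ and total size at most $kH$. Choose $\kappa=\max(2,\lceil k^{1/h'}\rceil)$. Add unit items to reach total size $kH$, and then add bins and items of size $H$ to reach $2\kappa^{h'}$ bins. The answer does not change.

Regard the items as tasks with cap 1. They form an instance of type $(\kappa^{h'},2,H)$, which is feasible exactly when the packing exists, and in that case has a contiguous schedule.

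Applying Lemma 5.2 $h'$ times gives an instance of type $(1,2h'+2,H^*)$. For each of the other $m-2h'-2$ processors, add a task with cap 1 and time $H^*$. Multiply all times by $L$ to make every $t_{i,p}$ integral. The deadline is
$$d=LH^*\le H\cdot\kappa^{O(\kappa)},$$
and all execution times are at most $md$. If the packing exists, a contiguous schedule meets $d$. Otherwise no schedule does.

The optimal makespan is an integer, so a $(1+\frac1{2d})$-approximation decides whether $d$ can be met. It therefore suffices to treat exact algorithms in (a) and (b).

(a) Take $h'=1$. A pseudo-polynomial algorithm would solve Bin Packing in time $k^{O(k)}H^{O(1)}$. By Fact 2, this implies FPT = W[1].

(b) Take $h'=h$ and $H=k^{O(1)}$. Then $\log d=O(k^{1/h}\log k)$, so $\log^c d=o(k)$ for $c<h$. This contradicts Fact 3.

(c) Take $h'=h$, $H=1$, and $2\kappa^h$ unit items and bins. The optimum is $d$, by the total work. By Lemma 5.2(ii), every optimal schedule runs all tasks $A_j$ of the $\kappa^{h-1}$ innermost frames in parallel. There are more than $\kappa^h$ of them. Since $2^\kappa\le d\le\kappa^{O(\kappa)}$, we have $\kappa=\Omega(\log d/\log\log d)$. ∎

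**Remark 3.** Parts (a) and (b) also hold when times strictly decrease and works strictly increase. With $\Lambda=2Ln+1$, replace $t_{i,p}$ by $\Lambda t_{i,p}+L+L/p$, and replace the deadline by $\Lambda d+2Ln<\Lambda(d+1)$.

## 6. Conclusion

On a fixed number of processors, monotonic tasks can be scheduled optimally with few parallel tasks. Under ETH this rules out strong NP-hardness, although for $m\ge4$ it does not lead to a pseudo-polynomial algorithm. The constants in our algorithms grow quickly with $m$, so they do not replace [15, 3] in practice.

The exact number of parallel tasks needed remains open. For $m\ge4$, its worst case lies between $\Omega((\log d/\log\log d)^{\lfloor m/2\rfloor-1})$ and $2^{O(\sqrt{\log d})}$. Our upper bound only ever moves a task to a single processor. Using the intermediate allotments that monotony also permits might give a polylogarithmic bound, and with it a quasi-polynomial algorithm for unary inputs.
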